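\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\e}{\mathrm{e}}

\begin{document}

\title{Optimally approximating Bregman families}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The least worst-case Bregman divergence from a Bregman family of dimension~$k$
on $N$ states is determined up to constant factors, for all $N$ and~$k$. The
divergence is assumed to have the same generator at every state, finite at zero
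and subject to a growth condition whose exponent is optimal. Bounds that do not
need the growth condition show that $O(\ln N)$ parameters never keep the error
bounded, while any faster growing number of parameters makes it tend to zero for
a suitable generator.
\end{abstract}

\tableofcontents

\section{Introduction}

Fix a set $Z$ with $N\ge2$ elements, and write $\Pcal(Z)$ for the simplex of
probability measures (pm's) on~$Z$. A suitable strictly convex function $\beta$,
the \emph{generator}, defines a Bregman divergence $B$ between pm's and a class
of models $\Ecal\subseteq\Pcal(Z)$, the \emph{Bregman families}. The choice
$\beta(x)=x\ln x$ gives the information divergence and the exponential families.
In 2020, Rauh and Mat\'u\v s~\cite{RM} studied the following extension of a
problem of Ay~\cite{Ay}:

\begin{problem}\label{prob:max}
Given a Bregman family $\Ecal$, find
$\omega(\Ecal)\triangleq\max_{P\in\Pcal(Z)}B(P,\Ecal)$.
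\end{problem}

The number $\omega(\Ecal)$ is the worst-case approximation error of the model.
For exponential families it has been computed or bounded in many
cases~\cite{AH,MRA}. In 2013, Rauh~\cite{Rauh} investigated how small it can be.
He proved that an exponential family of dimension $k$ satisfies
$\omega(\Ecal)\ge\ln(N/(k+1))$, with equality exactly for the families defined
by partitions into equal blocks, and that $\omega(\Ecal)\ge\ln2$ unless $k=N-1$
\cite[Theorem~28 and Corollary~10]{Rauh}. Hence an exponential family needs a
fixed fraction of the $N-1$ possible parameters to keep the error bounded, and
it needs all of them to bring the error below~$\ln 2$.

One may wonder whether these obstructions belong to the projection geometry that
all Bregman families share, or only to the logarithm. This leads to a second
problem, which does not seem to have been considered for other generators:

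\begin{problem}\label{prob:minmax}
Given $\beta$, find the infimum $B_{N,k}$ of $\omega(\Ecal)$ over all Bregman
families of dimension at most $k$ on $N$ states.
\end{problem}

The present paper solves Problem~\ref{prob:minmax} up to constant factors for
\emph{regular} generators with $\beta(0)=0$. Regularity is a growth condition
that holds whenever $\sqrt x\,\beta''(x)$ is nonincreasing. For $m=k+1\le N/2$
the answer is
\begin{equation}\label{eq:answer}
  B_{N,k}\asymp
  \beta'\Big(\min\Big\{1,\frac{\ln(\e N/m)}{m}\Big\}\Big)
  -N\beta\Big(\frac1N\Big),
\end{equation}
and a second formula covers the remaining dimensions (Theorem~\ref{thm:main}).
If $x\beta''(x)$ is nonincreasing, as for the Tsallis entropies of order less
than one, and if $m$ divides $N$, then the exact value and all optimal families
are found (Theorem~\ref{thm:partition}).

Neither of the two classical obstructions holds in general. For a regular
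generator, an analogue of the gap $\ln2$ exists if and only if
$\rho(x)=\beta'(x)-\beta(x)/x$ is bounded away from zero on $(0,1]$. For any
generator with $\rho(x)\to0$ as $x\to0$, there are families of dimension $o(N)$
whose error tends to zero. For example, if $\beta'(x)=-\ln(2-\ln x)$, then the
least dimension for a fixed error $\epsilon$ is $N^{\exp(-\epsilon)+o(1)}$. When
the generator may be chosen freely, the threshold lies at $\ln N$ parameters
(Theorem~\ref{thm:log}).

The upper bounds use the subspaces of Kashin~\cite{Kashin} and of Garnaev and
Gluskin~\cite{GG} in place of partitions. The matching logarithm in the lower
bound comes from a volume argument of the kind used for sparse recovery
in~\cite{DIPW,FPRU}. Here that argument has to deliver more than a failure of
recovery: it must produce two pm's with equal moments that differ by moving mass
from large atoms to much smaller ones.

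Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:partition} extends
Rauh's theorem on partitions. Section~\ref{sec:bounds} proves upper and lower
bounds for arbitrary generators, and Section~\ref{sec:main} derives the main
theorem from them. Section~\ref{sec:vanishing} determines when the error can
tend to zero. Section~\ref{sec:classical} returns to exponential families.

\section{Preliminaries: generators and approximation errors}
\label{sec:prelim}

This section collects the definitions and some elementary inequalities. Three
kinds of generators are listed in Example~\ref{ex:generators}.

A \emph{generator} is a continuous, strictly convex function
$\beta:[0,\infty)\to\Rb$ with $\beta(0)=0$ that is differentiable on
$(0,\infty)$ and whose derivative $l\triangleq\beta'$ increases from $-\infty$
to~$+\infty$. Only the values on $[0,1]$ play a role, so examples are specified
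on this interval. For pm's $P,Q$, where $Q$ has full support, put
\[
  B(P,Q)\triangleq\sum_{z\in Z}
  \big[\beta(P(z))-\beta(Q(z))-l(Q(z))(P(z)-Q(z))\big].
\]
Given $a:Z\to\Rb$ and a vector-valued function $f$ on $Z$, the \emph{Bregman
family} $\Ecal=\Ecal_{a,f}$ consists of the pm's
\[
  z\mapsto l^{-1}\big(a(z)+\langle\vartheta,f(z)\rangle-\Lambda(\vartheta)\big),
\]
where $\vartheta$ is arbitrary and $\Lambda(\vartheta)$ is determined by
normalization. Put $B(P,\Ecal)\triangleq\inf_{Q\in\Ecal}B(P,Q)$. This is the
setting of~\cite{RM} with $\beta_z(x)=\beta(x)-a(z)x$. The function $a$ does not
affect $B$ and takes the place of the reference measure. The infimum in
Problem~\ref{prob:minmax} runs over both $a$ and~$f$.

The \emph{normal space} of $\Ecal$ is
\[
  \Ncal\triangleq\Big\{u\in\Rb^Z:\sum_z u(z)=0,\ \sum_z u(z)f(z)=0\Big\},
\]
and $\dim\Ecal=N-1-\dim\Ncal$. Every linear space of functions with sum zero is
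the normal space for some~$f$. Let $H(P)\triangleq\sum_z\beta(P(z))$ and
$H_a(P)\triangleq H(P)-\langle a,P\rangle$. The following fact is contained
in~\cite[Proposition~2.2 and Corollary~2.6]{RM}.

\begin{proposition}\label{prop:fibre}
For any pm $P$, the divergence $B(P,\Ecal)$ is the maximum of $H_a(P)-H_a(Q)$
over the pm's $Q$ with $P-Q\in\Ncal$. Consequently,
\[
  \omega(\Ecal)=\max\big\{H_a(P)-H_a(Q):P,Q\in\Pcal(Z),\ P-Q\in\Ncal\big\}.
\]
\end{proposition}

If $Q=\sum_i\lambda_iP_i$ is a convex combination of pm's with $P_i-Q\in\Ncal$,
then the linear terms cancel on average, and so
\begin{equation}\label{eq:average}
  \omega(\Ecal)\ge\sum_i\lambda_i\big(H_a(P_i)-H_a(Q)\big)
  =\sum_i\lambda_iH(P_i)-H(Q).
\end{equation}

Write $U_S$ for the uniform pm on $S\subseteq Z$, $\delta_z$ for the point mass
at $z$, and $u^+,u^-$ for the positive and negative parts of a function~$u$. The
results are expressed through the functions
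\[
  h(n)\triangleq n\beta(1/n),\qquad
  \rho(x)\triangleq l(x)-\frac{\beta(x)}x,\qquad
  G_n(x)\triangleq l(x)-h(n).
\]
Thus $H(U_S)=h(|S|)$. If $l$ is piecewise continuously differentiable, then
\begin{equation}\label{eq:integrals}
  \rho(x)=\frac1x\int_0^x t\beta''(t)\,dt,\qquad
  G_n(x)=\int_0^x\min\{1,nt\}\,\beta''(t)\,dt\quad(x\ge1/n).
\end{equation}

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item The function $h$ decreases strictly to $-\infty$. If $x\ge1/n$, then
  $0<\rho(x)\le G_n(x)$, and $G_n(1/n)=\rho(1/n)$.
\item If $0<y\le x$, then $\rho(y)+l(x)-l(y)\le(x/y)\rho(x)$.
\item $\beta(2x)-2\beta(x)\ge x\rho(x)$ for all $x>0$.
\item If $2m\le N$, then $h(m)-h(N)\ge\frac12G_N(1/(2m))$.
\end{enumerate}
\end{lemma}

\begin{proof}
The quotient $\beta(x)/x$ is the mean of $l$ over $(0,x)$, which gives the first
statement. The second is a rearrangement of $\beta(x)-\beta(y)\le(x-y)l(x)$, and
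the third of $\beta(2x)-\beta(x)\ge xl(x)$. For $x=1/(2m)$ the third statement
reads $h(m)-h(2m)\ge\frac12\rho(x)$. The fourth follows, because
$G_N(x)=\rho(x)+h(2m)-h(N)$ and $h(2m)\ge h(N)$.
\end{proof}

Small and large atoms will be treated separately. For $t>0$ write
\begin{equation}\label{eq:split}
  \beta(x)=l(t)x+\beta_{<t}(x)+\beta_{>t}(x),
\end{equation}
where the convex functions $\beta_{<t}$ and $\beta_{>t}$ vanish at zero and have
the derivatives $\min\{l-l(t),0\}$ and $\max\{l-l(t),0\}$, respectively.

\begin{lemma}\label{lem:small}
If $Y\subseteq Z$ has $n$ elements and $t\ge1/n$, then every pm $P$ satisfies
\[
  -G_n(t)\le\sum_{z\in Y}\beta_{<t}(P(z))\le0 .
\]
\end{lemma}

\begin{proof}
The function $\beta_{<t}$ is nonpositive and nonincreasing. By Jensen's
inequality the sum is at least
$n\beta_{<t}(P(Y)/n)\ge n\beta_{<t}(1/n)=h(n)-l(t)$.
\end{proof}

A generator is called \emph{$\kappa$-regular} if
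\begin{equation}\label{eq:regular}
  l(x)-l(y)\le\kappa\,(x/y)^{1/2}\rho(y)\qquad\text{for all }0<y\le x\le1,
\end{equation}
and \emph{regular} if this holds for some~$\kappa$.

\begin{lemma}\label{lem:regular}
Let $\alpha>0$. If $s\mapsto l(s^{1/\alpha})$ is concave on $(0,1]$, then
\[
  l(x)-l(y)\le(1+1/\alpha)(x/y)^\alpha\rho(y)\qquad\text{for all }0<y\le x\le1.
\]
In particular, a twice differentiable generator is $3$-regular if
$\sqrt x\,\beta''(x)$ is nonincreasing on $(0,1]$.
\end{lemma}

\begin{proof}
Let $y<1$. By concavity there is $\lambda\ge0$ with
$l(t)-l(y)\le\lambda(t^\alpha-y^\alpha)$ for all $t\in(0,1]$. Averaging over
$t\in(0,y)$ gives $\lambda y^\alpha\le(1+1/\alpha)\rho(y)$. Now put $t=x$.
\end{proof}

\begin{example}\label{ex:generators}
The following generators are $3$-regular by Lemma~\ref{lem:regular}.
\begin{enumerate}
\item The Shannon generator $\beta(x)=x\ln x$. Here $\rho=1$ and $h(n)=-\ln n$.
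\item The Tsallis generators $\beta(x)=(x-x^q)/(1-q)$ with $0<q<1$. Here
  $\rho(x)=x^{q-1}$.
\item The generators with $x\beta''(x)=(2-\ln x)^{-\gamma}$, where
  $0<\gamma\le1$. Here $\rho(x)\le(2-\ln x)^{-\gamma}$. For $\gamma=\frac12$ the
  function $l^{-1}$ has a Gaussian tail at $-\infty$, and for $\gamma=1$ it has
  a doubly exponential tail.
\end{enumerate}
\end{example}

\section{Approximating with partition families}
\label{sec:partition}

From now on, $m\triangleq k+1$. The \emph{partition family} of a partition of
$Z$ is obtained by taking $a=0$ and letting $f$ list the indicator functions of
the blocks. For every generator it consists of the pm's with full support that
are constant on each block. The next theorem extends \cite[Theorem~28]{Rauh},
which is the case of the Shannon generator.

\begin{theorem}\label{thm:partition}
Let $\Ecal$ be a Bregman family of dimension at most $k$, where $m\le N$. Then
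\begin{equation}\label{eq:caratheodory}
  \omega(\Ecal)\ge h(m)-h(N).
\end{equation}
If equality holds, then $\Ecal$ is the partition family of a partition into $m$
blocks of equal size. For twice differentiable $\beta$, moreover:
\begin{enumerate}
\item If $x\beta''(x)$ is nonincreasing on $(0,1]$ and $m$ divides $N$, then
  these partition families attain equality, and so $B_{N,k}=h(m)-h(N)$.
\item If $x\beta''(x)$ is strictly increasing on $(0,1]$ and $1<m<N$, then no
  family attains equality.
\end{enumerate}
\end{theorem}

\begin{proof}
The polytope $F=(U_Z+\Ncal)\cap\Pcal(Z)$ is cut out of the nonnegative orthant
by at most $m$ linear equations. Hence a vertex of $F$ has at most $m$ nonzero
entries, and a point on an edge has at most $m+1$. By Jensen's inequality each
vertex $V$ satisfies $H(V)\ge h(m)$, with equality only if $V$ is uniform on $m$
points. The affine hull of $F$ is $U_Z+\Ncal$, and $U_Z$ lies in the relative
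interior of~$F$. Thus $U_Z$ is a convex combination of all vertices with
positive weights, and \eqref{eq:average} gives~\eqref{eq:caratheodory}.

Suppose that equality holds. Then each vertex $V$ is uniform on $m$ points and
satisfies $H_a(V)-H_a(U_Z)=h(m)-h(N)$. Hence $\langle a,V-U_Z\rangle=0$ for all
$V$, so that $a$ is orthogonal to $\Ncal$ and $\Ecal=\Ecal_{0,f}$. The supports
of two adjacent vertices cover at most $m+1$ points, so these vertices differ by
a multiple of some $\delta_y-\delta_z$. The edge directions span~$\Ncal$.
Therefore, $\Ncal$ consists of the functions that sum to zero on each class of
the equivalence relation $\delta_y-\delta_z\in\Ncal$, and $\Ecal$ is the
partition family of these classes. A vertex of $F$ puts the mass $|C|/N$ of a
class $C$ on a single point, whence $|C|=N/m$.

Now consider $m$ blocks of size $r=N/m$. On a block of mass $x$, the sum of the
values $\beta(P(z))$ ranges from $r\beta(x/r)$ to $\beta(x)$. By
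Proposition~\ref{prop:fibre}, $\omega(\Ecal)$ is the maximum of
$\sum_{i=1}^mg(x_i)$ over all probability vectors $(x_i)$, where
\[
  g(x)=\beta(x)-r\beta(x/r),\qquad
  xg''(x)=x\beta''(x)-(x/r)\beta''(x/r).
\]
In the first case $g$ is concave, and the maximum equals $mg(1/m)=h(m)-h(N)$. In
the second case $g$ is strictly convex, and $g(1)>mg(1/m)$.
\end{proof}

If two points $y\ne z$ lie in one block, then comparing $\delta_y$ with
$U_{\{y,z\}}$ shows that the partition family satisfies
\begin{equation}\label{eq:partition-gap}
  \omega(\Ecal)\ge\beta(1)-2\beta(1/2)>0 .
\end{equation}
Smaller positive errors require families of a different kind.

\section{Bounds for arbitrary generators}
\label{sec:bounds}

For integers $1\le m\le n$ and for $0<t\le1$ let
\[
  \tau(n,m)\triangleq\min\Big\{1,\frac{\ln(\e n/m)}m\Big\},\qquad
  R(t)\triangleq\max_{t\le x\le1}\sqrt{t/x}\,\big(l(x)-l(t)\big).
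\]
Note that $\tau(n,m)\ge1/m\ge1/n$.

\begin{theorem}\label{thm:bounds}
There is an absolute constant $K$ with the following property. Let
$m=k+1\le N/2$, $\tau=\tau(N,m)$ and $\tau'=\max\{1/N,\tau/700\}$. Then, for
every generator,
\[
  \tfrac1{26}\,G_N(\tau')\le B_{N,k}\le G_N(\tau)+K R(\tau).
\]
The upper bound holds for a family $\Ecal_{0,f}$ in which $f$ does not depend on
the generator.
\end{theorem}

The proof rests on two lemmas. The first uses the following theorem of Garnaev
and Gluskin~\cite{GG}, which sharpens a result of Kashin~\cite{Kashin}; see also
\cite[Theorem~1.1]{FPRU}.

\begin{theorem}\label{thm:GG}
There is an absolute constant $K_0\ge1$ such that for all $1\le k<n$ some real
$k\times n$ matrix $A$ satisfies $\|u\|_2\le K_0\sqrt{\tau(n,k)}\,\|u\|_1$ for
all $u\in\ker A$.
\end{theorem}

\begin{lemma}\label{lem:upper}
Let $1\le m\le n\le N$, $t=\tau(n,m)$ and $K=4K_0$. There is a function $f$ on
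$Z$ with $\dim\Ncal\ge n-m$ such that $\omega(\Ecal_{0,f})\le G_n(t)+KR(t)$ for
every generator.
\end{lemma}

\begin{proof}
Fix $Y\subseteq Z$ with $n$ elements. There is a space $\Ncal$ of dimension at
least $n-m$, consisting of functions with sum zero and support in $Y$, such that
\[
  \|u\|_2\le2K_0\sqrt t\,\|u\|_1\qquad\text{for all }u\in\Ncal .
\]
For $m=1$ this is trivial, since $t=1$. For $m\ge2$ apply Theorem~\ref{thm:GG}
with $m-1$ rows, add a row of ones, and use $\tau(n,m-1)\le4t$. Choose $f$ with
this normal space.

Let $P,Q$ be pm's with $u=P-Q\in\Ncal$. Then $\|u\|_2\le K\sqrt t$. Split
$H(P)-H(Q)$ according to~\eqref{eq:split}. The linear part cancels. As $P=Q$
outside $Y$, Lemma~\ref{lem:small} shows that $\beta_{<t}$ contributes at most
$G_n(t)$. The definition of $R$ gives $0\le\beta_{>t}'(x)\le R(t)\sqrt{x/t}$ on
$[0,1]$. By convexity and the Cauchy--Schwarz inequality, $\beta_{>t}$
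contributes at most
\[
  \sum_z\beta_{>t}'(P(z))\,u(z)
  \le\frac{R(t)}{\sqrt t}\Big(\sum_zP(z)\Big)^{1/2}\|u\|_2\le KR(t).
\]
Proposition~\ref{prop:fibre} completes the proof.
\end{proof}

The second lemma finds, in any subspace of small codimension, a vector that is
close to the difference of a concentrated pm and a spread-out measure.

\begin{lemma}\label{lem:vector}
Suppose that $L=\ln(\e N/m)\ge168$, and let $j=\lceil168m/L\rceil$. Let $A$ be a
linear map on $\Rb^Z$ of rank at most $m+1$. Then there are a set $S\subseteq Z$
with $j$ elements and a vector
\[
  u=U_S-V+w\in\ker A
\]
such that $V$ vanishes on $S$ and
\[
  0\le V\le\frac1m,\qquad \|w\|_1\le\frac14,\qquad
  \|u\|_1\le\frac{13}6,\qquad \|u\|_\infty\le\frac7{6j}.
\]
\end{lemma}

\begin{proof}
Let $\Gamma=\{v\in\Rb^Z:\|v\|_1\le1,\ \|v\|_\infty\le1/j\}$. This set contains
$U_S$ for every $j$-element set~$S$. By the usual comparison of volumes, a
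symmetric convex body of dimension $r$ can be covered by at most
$(1+2/\epsilon)^r$ translates of its $\epsilon$-multiple. Thus $A\Gamma$ is
covered by at most $25^{m+1}<\e^{7m}$ translates of $\frac1{12}A\Gamma$. It
follows that there is a collection $\Scal$, containing more than the fraction
$\e^{-7m}$ of all $j$-element subsets of $Z$, such that
\begin{equation}\label{eq:close}
  A(U_S-U_{S'})\in\tfrac16A\Gamma\qquad\text{for all }S,S'\in\Scal .
\end{equation}

Let $T\subseteq Z$ have at most $2m$ elements, and draw $j$ points from $Z$
without replacement. Any $i$ specified draws all lie in $T$ with probability at
most $(2m/N)^i$. Hence the fraction of $j$-element sets with at least $j/12$
points in $T$ is at most
\[
  2^j(2m/N)^{j/12}
  =\exp\Big(j\ln2-\frac j{12}(L-1-\ln2)\Big)\le\e^{-jL/24}\le\e^{-7m}.
\]
So some member of $\Scal$ has fewer than $j/12$ points in~$T$.

Put $J=\lceil m/j\rceil$. Since $j\le m$, one has $m\le jJ\le2m$. By the
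previous paragraph one can choose $S_0,S_1,\dots,S_J\in\Scal$ successively such
that each $S_i$ has fewer than $j/12$ points in $S_0\cup\dots\cup S_{i-1}$. Let
$S=S_0$ and $X=\frac1J\sum_{i=1}^JU_{S_i}$. Let $V$ be equal to $1/(jJ)$ on
$(S_1\cup\dots\cup S_J)\setminus S$ and zero elsewhere. Then $V\le X$, and the
total mass of $V$ is at least $11/12$. Thus $\|X-V\|_1\le1/12$.

By \eqref{eq:close} and convexity, $A(U_S-X)=Av$ for some $v\in\frac16\Gamma$.
Put $u=U_S-X-v$ and $w=V-X-v$. Then $u\in\ker A$ and
$\|w\|_1\le\frac1{12}+\frac16$. The bounds on $u$ hold because $U_S$ and $X$ are
pm's with values in $[0,1/j]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bounds}]
The upper bound is Lemma~\ref{lem:upper} with $n=N$. For the lower bound let
$\Ecal=\Ecal_{a,f}$ have dimension at most $k$, and put $\omega=\omega(\Ecal)$,
$L=\ln(\e N/m)$ and $t=1/(2m)\ge1/N$. Theorem~\ref{thm:partition} and
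Lemma~\ref{lem:basic}(4) give
\begin{equation}\label{eq:first-bound}
  G_N(t)\le2\omega .
\end{equation}
If $L<168$, then $\tau'\le t$, and the claim follows.

Let $L\ge168$. Apply Lemma~\ref{lem:vector} to a linear map with kernel
$\Ncal\cap a^\perp$. The resulting vector $u$ has sum zero, so
$\|u^-\|_1\le13/12$. Let $Q$ be the pm that equals $u^-/4$ outside $S$ and takes
a constant value $x$ on~$S$. Then $jx\ge1-13/48$, whence
\begin{equation}\label{eq:x}
  x>\frac1{2j}\ge t\qquad\text{and}\qquad x>\tfrac14\|u\|_\infty .
\end{equation}
Consequently $Q\le x$ everywhere, and $P=Q+u/4$ is a pm.

Put $\varphi=\beta_{>t}'$. Since $u\in\Ncal$ and $\langle a,u\rangle=0$,
Proposition~\ref{prop:fibre}, Lemma~\ref{lem:small} and the convexity of
$\beta_{>t}$ yield
\begin{equation}\label{eq:second-bound}
  \omega\ge H(P)-H(Q)\ge-G_N(t)+\frac14\sum_z\varphi(Q(z))\,u(z).
\end{equation}
The terms with $z\in S$ add up to at least
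$\varphi(x)\big(1-\sum_{z\in S}|w(z)|\big)$. A term with $z\notin S$ vanishes
unless $Q(z)>t$, that is, unless $-u(z)>2/m$. In that case $V(z)\le|u(z)|/2$,
and $|u(z)|=V(z)-w(z)$ implies $|u(z)|\le2|w(z)|$. Hence every term with
$z\notin S$ is at least $-2\varphi(x)|w(z)|$. Altogether, the sum
in~\eqref{eq:second-bound} is at least
$\varphi(x)(1-2\|w\|_1)\ge\varphi(x)/2$. Thus
$\varphi(x)\le8\omega+8G_N(t)$, and by~\eqref{eq:first-bound},
\[
  G_N(x)=G_N(t)+\varphi(x)\le9G_N(t)+8\omega\le26\omega .
\]
Finally, $j=1$ or $j\le336m/L$. In both cases $1/(2j)\ge\tau/700$, so that
$x\ge\tau'$ by~\eqref{eq:x}.
\end{proof}

\section{The order of the optimal error}
\label{sec:main}

For regular generators the two bounds of Theorem~\ref{thm:bounds} have the same
order, and the large dimensions can be treated as well. The symbol
$\asymp_\kappa$ means that the ratio of the two sides lies between two positive
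constants that depend only on~$\kappa$.

\begin{theorem}\label{thm:main}
Let $\beta$ be a $\kappa$-regular generator, let $0\le k\le N-2$, and put
$m=k+1$ and $d=N-m$.
\begin{enumerate}
\item If $m\le N/2$, then
  $B_{N,k}\asymp_\kappa\beta'(\tau(N,m))-N\beta(1/N)$.
\item If $m\ge N/2$, then
  $B_{N,k}\asymp_\kappa\min\{\rho(x):1/N\le x\le1/d\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{eq:regular} and Lemma~\ref{lem:basic}(1), if $1/n\le y\le x\le1$, then
\begin{equation}\label{eq:doubling}
  R(y)\le\kappa\rho(y)\le\kappa G_n(y),\qquad
  G_n(x)\le\big(1+\kappa\sqrt{x/y}\,\big)G_n(y).
\end{equation}
Since $\tau'\le\tau\le700\tau'$, Theorem~\ref{thm:bounds} gives
\[
  \frac{G_N(\tau)}{26(1+27\kappa)}\le B_{N,k}\le(1+K\kappa)\,G_N(\tau),
\]
which is the first statement.

For the second statement let $x$ minimize $\rho$ on $[1/N,1/d]$, and put
$n=\max\{2d,\lceil1/x\rceil\}$. Then $2d\le n\le N$ and $1\le nx\le2$. Apply
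Lemma~\ref{lem:upper} with $\lceil n/2\rceil$ in place of~$m$. The normal space
has dimension at least $d$, so the family has dimension at most $k$, and
$t=\tau(n,\lceil n/2\rceil)\le4/n$. By \eqref{eq:doubling} and
Lemma~\ref{lem:basic}(2),
\[
  B_{N,k}\le(1+K\kappa)(1+2\kappa)\,\rho(1/n)
  \le2(1+K\kappa)(1+2\kappa)\,\rho(x).
\]

Conversely, let $\dim\Ecal\le k$, so that $\dim\Ncal\ge d$. As is well known, a
vertex $v$ of the polytope $\Ncal\cap[-1,1]^Z$ has at least $d$ entries $\pm1$.
Hence the pm $Q=|v|/\|v\|_1$ satisfies $Q\le1/d$. It is the midpoint of the two
pm's $2v^\pm/\|v\|_1=Q\pm v/\|v\|_1$, which have disjoint supports. By
\eqref{eq:average} and Lemma~\ref{lem:basic}(3),
\[
  \omega(\Ecal)\ge\frac12\sum_z\big[\beta(2Q(z))-2\beta(Q(z))\big]
  \ge\frac12\sum_{z:Q(z)>0}Q(z)\,\rho(Q(z)).
\]
At least half of the mass of $Q$ lies on points with $Q(z)\ge1/(2N)$. If
$1/(2N)\le y\le1/N$, then $\beta(y)/y\le h(N)$, and so
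\[
  \rho(1/N)\le l(1/N)-l(y)+\rho(y)\le(1+2\kappa)\rho(y).
\]
Therefore $\rho\ge\rho(x)/(1+2\kappa)$ on all of $[1/(2N),1/d]$, and
$\omega(\Ecal)\ge\rho(x)/(4+8\kappa)$.
\end{proof}

The case $d=1$ shows when the classical gap has an analogue:

\begin{corollary}\label{cor:gap}
For a $\kappa$-regular generator,
$\inf_{N\ge2}B_{N,N-2}$ lies between two positive multiples of
$\inf_{0<x\le1}\rho(x)$, with factors that depend only on~$\kappa$. Thus the
errors of all Bregman families of positive codimension are bounded away from
zero if and only if $\rho$ is bounded away from zero on $(0,1]$.
\end{corollary}

The exponent in the definition of regularity cannot be increased:

\begin{proposition}\label{prop:exponent}
Let $\frac12<\alpha<1$. There is a generator that satisfies~\eqref{eq:regular}
with $\kappa=3$ and with $\alpha$ in place of $\frac12$, and for which
$B_{N,N/2-1}/G_N(\tau(N,N/2))$ is unbounded as $N$ runs through the even
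numbers.
\end{proposition}

\begin{proof}
The first step is to show that every generator satisfies
\begin{equation}\label{eq:sqrt}
  B_{N,N/2-1}\ge\frac{l(3/4)-l(1/4)}{2\sqrt{8N}} .
\end{equation}
Let $\dim\Ncal\ge N/2$. The orthogonal projection onto $\Ncal$ has trace at
least $N/2$. Hence it maps some $\delta_z$ to a vector $v$ with
$v(z)=\|v\|_2^2\ge\frac12$, and then
$\|v\|_1\le\sqrt N\|v\|_2\le\sqrt{2N}\,v(z)$. Thus $u=v/(2\|v\|_1)$ satisfies
$\|u^\pm\|_1=\frac14$ and $u(z)\ge1/\sqrt{8N}$. Choose $y\in Z$ with $u(y)<0$.
Apply Proposition~\ref{prop:fibre} to the two pairs
\[
  \big(u^++\tfrac34\delta_z,\ u^-+\tfrac34\delta_z\big),\qquad
  \big(u^-+\tfrac34\delta_y,\ u^++\tfrac34\delta_y\big)
\]
and add the results. The linear terms cancel, and so do all terms outside
$\{y,z\}$. What remains is $2\omega(\Ecal)\ge\psi(u(z))+\psi(|u(y)|)$, where
$\psi(s)=\beta(\frac34+s)-\beta(\frac34)-\beta(s)$. For $0\le s\le\frac14$ one
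has $\psi(s)\ge s\,(l(\frac34)-l(\frac14))$. This proves~\eqref{eq:sqrt}.

Now let $x_0=1$. Given $x_i$, choose an even number $N_i\ge4/x_i$ with
$(N_ix_i)^{-\alpha}\le N_i^{-1/2}/(i+1)$, and put $x_{i+1}=N_i^{-2}$. Let $l$ be
continuous with $xl'(x)=(x/x_i)^\alpha$ on $(x_{i+1},x_i)$. The increments of
$l$ over these intervals are bounded away from zero, and $xl'(x)\le1$. So $l$
tends to $-\infty$ at zero, is integrable there, and defines a generator. The
function $s\mapsto l(s^{1/\alpha})$ is piecewise linear with slopes
$x_i^{-\alpha}/\alpha$, hence concave, and Lemma~\ref{lem:regular} applies. For
$N=N_i$ one has $\tau(N,N/2)\le4/N\le x_i$, and \eqref{eq:integrals} gives
\[
  G_N(\tau(N,N/2))\le Nx_{i+1}+\frac1\alpha\Big(\frac4{Nx_i}\Big)^\alpha
  =o(N^{-1/2})\qquad(i\to\infty).
\]
Comparison with~\eqref{eq:sqrt} finishes the proof.
\end{proof}

\section{Families with vanishing error}
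\label{sec:vanishing}

Whether the error tends to zero is decided by the right-hand side
of~\eqref{eq:answer} even if the generator is not regular.

\begin{theorem}\label{thm:vanishing}
Let $\beta$ be any generator. For each $N\ge2$ let $0\le k_N\le N/2-1$ and
$\tau_N=\tau(N,k_N+1)$. Then, as $N\to\infty$,
\[
  B_{N,k_N}\to0\quad\Longleftrightarrow\quad
  \beta'(\tau_N)-N\beta(1/N)\to0 .
\]
A sequence $(k_N)$ with these properties exists if and only if $\rho(x)\to0$ as
$x\to0$. In that case it can be chosen with $k_N=o(N)$.
\end{theorem}

\begin{proof}
Let $\tau_N'=\max\{1/N,\tau_N/700\}$. Either side of the equivalence implies
$G_N(\tau'_N)\to0$, the left one by Theorem~\ref{thm:bounds} and the right one
by monotonicity. So assume that $G_N(\tau'_N)\to0$. Then
$\rho(1/N)=G_N(1/N)\to0$, and Lemma~\ref{lem:basic}(2) gives $\rho(x)\to0$ as
$x\to0$. In particular, $\rho$ is bounded on $(0,1]$. Also $\tau_N\to0$, because
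$h(N)\to-\infty$. By Lemma~\ref{lem:basic}(2),
\[
  G_N(\tau_N)\le G_N(\tau_N')+700\rho(\tau_N)\to0 .
\]
Cutting $[t,x]$ at the points $2^it$ and using the same lemma on each piece
yields
\[
  R(t)\le2\sum_{i\ge0}2^{-i/2}\rho\big(\min\{1,2^{i+1}t\}\big).
\]
Hence $R(\tau_N)\to0$ by dominated convergence, and $B_{N,k_N}\to0$ by
Theorem~\ref{thm:bounds}. This proves the equivalence, and the necessity of the
condition on~$\rho$.

Conversely, suppose that $\rho(x)\to0$. Fix $r\ge3$, and for large $N$ let
$k_N+1=\lceil N/r\rceil$. Then $N\tau_N\le r\ln(\e r)$, and
Lemma~\ref{lem:basic}(2) gives $G_N(\tau_N)\le N\tau_N\,\rho(\tau_N)\to0$.
Letting $r$ grow slowly enough with $N$ gives a sequence with $k_N=o(N)$.
\end{proof}

By~\eqref{eq:partition-gap}, partition families of positive codimension never
achieve this. The next theorem shows how far the dimension can be lowered.

\begin{theorem}\label{thm:log}
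\begin{enumerate}
\item If $k_N=O(\ln N)$, then $B_{N,k_N}\to\infty$ for every generator.
\item If $k_N/\ln N\to\infty$, then there is a generator, independent of $N$,
  for which $B_{N,k_N}\to0$.
\end{enumerate}
\end{theorem}

\begin{proof}
In the first case $\tau_N$ is bounded away from zero. Since $h(N)\to-\infty$,
the lower bound in Theorem~\ref{thm:bounds} tends to infinity.

In the second case one may assume $k_N\le N/2-1$, since $B_{N,k}$ is
nonincreasing in~$k$. Then $\tau_N\to0$. Choose $1=x_0>x_1>\cdots>0$ such that
$x_{i+1}\le x_i/2$, and such that $x_{i+1}\le1/N$ for each of the finitely many
$N$ with $\tau_N\ge x_i$. Let $l$ be continuous on $(0,1]$, and on each interval
$[x_i,x_{i-1}]$ let it be an affine function of $\ln x$ that increases by~$1/i$.
Then $l(x)\to-\infty$ as $x\to0$, and $xl'(x)\le1/(i\ln2)$ on $(x_i,x_{i-1})$.
Thus $l$ defines a generator, and $\rho(x)\to0$ by~\eqref{eq:integrals}. If
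$x_i\le\tau_N\le x_{i-1}$, then $1/N\ge x_{i+1}$, and so
\[
  G_N(\tau_N)=l(\tau_N)-l(1/N)+\rho(1/N)\le2/i+\rho(1/N).
\]
Here $i\to\infty$ as $N\to\infty$, and Theorem~\ref{thm:vanishing} applies.
\end{proof}

\begin{example}\label{ex:logpower}
Let $x\beta''(x)=(2-\ln x)^{-\gamma}$ with $0<\gamma\le1$. Fix $\eta>0$, and let
$N^\eta\le m\le N/2$ and $\tau=\tau(N,m)$. On $(0,\tau]$ both $x\beta''(x)$ and
$\rho(x)$ are $O((\ln N)^{-\gamma})$, and $R(\tau)\le3\rho(\tau)$. Since
$m\tau\le\ln(\e N)$, it follows that
$l(\tau)-l(1/m)=O((\ln N)^{-\gamma}\ln\ln N)$. Hence the lower
bound~\eqref{eq:caratheodory} and the upper bound of Theorem~\ref{thm:bounds}
differ by $o(1)$, and
\[
  B_{N,k}=l(1/m)-l(1/N)+o(1)
\]
uniformly in this range. For $\gamma=1$ this reads
$B_{N,k}=\ln(\ln N/\ln m)+o(1)$. For fixed $\epsilon>0$, the least $k$ with
$B_{N,k}\le\epsilon$ is therefore
\[
  N\exp\big(-(\epsilon+o(1))(\ln N)^\gamma\big)\quad\text{if }\gamma<1,
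  \qquad
  N^{\exp(-\epsilon)+o(1)}\quad\text{if }\gamma=1 .
\]
\end{example}

\section{Comparison with exponential families}
\label{sec:classical}

For the Shannon generator, $\rho=1$ and $G_N(\tau)=1+\ln(N\tau)$.
Theorem~\ref{thm:main} then gives the orders $\ln(N/m)$ for $m\le N/2$ and $1$
for $m\ge N/2$, in agreement with~\cite{Rauh}. The factor $\ln(\e N/m)$ in
$\tau$ has no effect on these orders. For other generators it is decisive. The
construction in the proof of Theorem~\ref{thm:log}, applied with
$m=\lceil\ln N\rceil$ and with $1/m$ in place of $\tau_N$, gives a generator for
which $h(m)-h(N)\le G_N(1/m)\to0$. For this generator the direct
analogue~\eqref{eq:caratheodory} of the classical bound tends to zero, although
$B_{N,k}\to\infty$.

The Shannon generator, for which $x\beta''(x)$ is constant, lies on the border
between two kinds of behaviour. The Tsallis generators are on one side. For
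them, Theorem~\ref{thm:partition} gives
\[
  B_{N,k}=\frac{N^{1-q}-m^{1-q}}{1-q}\qquad\text{whenever $m$ divides $N$},
\]
and by Theorem~\ref{thm:main} the optimal error in codimension $d\le N/2$ has
the order $d^{1-q}$. So a bounded error forces a bounded codimension. The
generators of Example~\ref{ex:logpower} are on the other side. For them, $o(N)$
parameters suffice for any fixed positive error.

The reason is visible in the proof of Lemma~\ref{lem:upper}. A family of
positive codimension always has two pm's with disjoint supports and equal
moments, so it cannot reconstruct every pm in total variation. A well chosen
normal space, however, confines most of the ambiguity to small atoms. Splitting
an atom of size $x$ into two halves changes $H$ by an amount of order $\rho(x)$
per unit of mass, if the generator is regular. The information divergence
charges this equally at all scales, and other Bregman divergences need not.

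Two questions are not settled here. The exact value of $B_{N,k}$ has been found
only in the situation of Theorem~\ref{thm:partition}(1). For generators that are
not regular, Proposition~\ref{prop:exponent} shows that~\eqref{eq:answer} can
fail, and the bounds of Theorem~\ref{thm:bounds} need not have the same order.

\end{document}
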